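# A Short Proof of the Consistency of Kernel Estimates of a Density Gradient

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The theorem of Fukunaga and Hostetler on kernel estimates of the gradient of a multivariate density is given a short, self-contained proof. Under their conditions on the kernel and bandwidth, the estimate is shown to be asymptotically unbiased and mean-square consistent at continuity points of an integrable gradient, and uniformly consistent when the gradient is uniformly continuous. The argument rests on one identity for the mean and on elementary upper bounds. It quotes no limit theorem for kernels and does not require the density to vanish at infinity. The random part of the uniform error is bounded by Parzen's Fourier method.**

## I. Introduction

THE GRADIENT of a probability density can be estimated by smoothing the sample and differentiating the result. Kernel smoothing was introduced by Rosenblatt [1] and Parzen [2] and carried to $n$ dimensions by Cacoullos [3]. Bhattacharya [4] and Schuster [5] treated derivatives in one dimension. Fukunaga and Hostetler [6] then gave conditions under which the multivariate gradient estimate is asymptotically unbiased, consistent in mean square, and uniformly consistent.

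Their proof follows Parzen's plan and is built on a limit theorem for kernel integrals, due to Bochner [7] and quoted from [3]. After an integration by parts with boundary terms, that theorem is applied to the mean. It is applied again to the variance, and a uniform version is left to the reader. Later methods give sharper rates, but under additional regularity assumptions. Silverman [8], Einmahl and Mason [9], and Arias-Castro, Mason, and Pelletier [10] impose variation, smoothness, or covering-number conditions on the kernel. Strähl, Ziegel, and Dümbgen [11] assume bounded higher derivatives of the density and finite moments of the kernel. Wied and Weißbach [12] survey the methods of proof for the density itself.

In this paper we will prove all three assertions of [6] directly. Three changes shorten the argument.

1) Translation invariance of the integral gives the formula for the mean, so no boundary terms arise.

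2) The variance is bounded, and its limit is never computed. For the densities considered in [6], this takes one inequality.

3) The uniform bias is controlled by a single integral of the modulus of continuity. That integral is bounded with the help of the same formula for the mean.

The ingredients are classical. Moving the derivative from the kernel to the density goes back to [4] and [5]. The separation of near and distant points, which we keep as a one-line inequality, is Bochner's. The variance bound for a bounded density is standard [13, Prop. 1.1]. The Fourier bound is Parzen's [2], and we claim no improvement of it; see Hjort and Ushakov [14] for related finite-sample bounds. Our contribution is therefore an economy of steps and hypotheses within the usual division into bias and variance. We know of no shorter complete proof at this generality.

In Section II we will state the results and compare their conditions with those of [6]. Section III examines two particular kernels, and Section IV is a summary. The Appendix contains the entire proof.

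## II. Estimation of the Density Gradient

### A. The Gradient Estimates

The observations $X_1,\cdots,X_N$ are independent, with common density $p$ on $R^n$. Given a kernel $k$ and a bandwidth $h=h(N)>0$, the estimate is

$$\hat\nabla p_N(X)\equiv\frac{1}{Nh^{n+1}}\sum_{m=1}^N\nabla k\!\left(\frac{X-X_m}{h}\right). \tag{1}$$

Integrals are over $R^n$ unless otherwise marked, and $\|\cdot\|$ is the Euclidean norm. The basic conditions of [6] are

$$\sup_U|k(U)|<\infty,\qquad \int|k(U)|\,dU<\infty,\qquad \int k(U)\,dU=1 \tag{2}$$

$$\lim_{\|U\|\to\infty}\|U\|^n k(U)=0 \tag{3}$$

$$\lim_{N\to\infty}h(N)=0. \tag{4}$$

Both $k$ and $p$ are assumed differentiable. We will use the fact that $f(b)-f(a)=\int_a^b f'(t)\,dt$ whenever $f$ is differentiable throughout $[a,b]$ and $f'$ is integrable there [15, Th. 7.21]. This formula and the product rule are needed only on almost every line parallel to a coordinate axis. The proofs therefore also apply when $k$ and $p$ are continuous and locally absolutely continuous on almost every such line. In particular, Lipschitz kernels are allowed.

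### B. Asymptotic Unbiasedness

At every continuity point $X$ of $\nabla p$,

$$\lim_{N\to\infty}E\{\hat\nabla p_N(X)\}=\nabla p(X) \tag{5}$$

provided that 1) conditions (2)–(4) hold; 2) the expectations in (5) exist; and 3)

$$\int\|\nabla p(Y)\|\,dY<\infty. \tag{6}$$

Appendix A contains the proof.

The second condition is implicit in [6], and it is automatic when $\nabla k$ is bounded. The further assumption of [6] that $p$ vanishes at infinity is not needed.

### C. Consistency

At every continuity point $X$ of $\nabla p$,

$$\lim_{N\to\infty}E\{\|\hat\nabla p_N(X)-\nabla p(X)\|^2\}=0 \tag{7}$$

provided that (2)–(4) and (6) hold, together with

1) $$\lim_{N\to\infty}Nh^{n+2}=\infty \tag{8}$$

2) $$\int\|\nabla k(U)\|^2\,dU<\infty \tag{9}$$

3) at least one of the two bounds

$$\sup_Y p(Y)<\infty,\qquad \sup_U\|U\|^n\|\nabla k(U)\|^2<\infty. \tag{10}$$

Appendix B contains the proof.

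In [6], $\nabla k$ is taken to be bounded and integrable with $\|U\|^n\nabla k(U)\to0$. These conditions imply (9) and the second bound in (10). The proof there also inherits (6) and the vanishing of $p$ at infinity from the unbiasedness result. A continuous density that vanishes at infinity satisfies the first bound in (10). For such a density, (9) alone replaces all three conditions on $\nabla k$.

### D. Uniform Consistency

For each $\varepsilon>0$,

$$\lim_{N\to\infty}\Pr\{\sup_X\|\hat\nabla p_N(X)-\nabla p(X)\|>\varepsilon\}=0 \tag{11}$$

provided that (2) and (4) hold, together with

1) $$\lim_{N\to\infty}Nh^{2n+2}=\infty \tag{12}$$

2) $\nabla k$ is integrable, and so is its Fourier transform

$$G(W)\equiv\int\exp(jW^TU)\,\nabla k(U)\,dU,\qquad j=\sqrt{-1} \tag{13}$$

3) $\nabla p$ is uniformly continuous.

These are the conditions of [6], where integrability of $\nabla k$ is implicit in the definition of $G$. Neither (3) nor (6) is used.

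Appendix C obtains (11) from a bound valid for every sample size. With

$$\omega(r)\equiv\sup_{\|X-Y\|\le r}\|\nabla p(X)-\nabla p(Y)\|,$$

the bound is

$$E\{\sup_X\|\hat\nabla p_N(X)-\nabla p(X)\|\}\le\int|k(U)|\,\omega(h\|U\|)\,dU+\frac{\int\|G(W)\|\,dW}{(2\pi)^n\sqrt{Nh^{2n+2}}}. \tag{14}$$

## III. Special Kernel Functions

### A. The Gaussian Kernel

The kernel $k(U)=(2\pi)^{-n/2}\exp(-\|U\|^2/2)$ meets every kernel condition of Section II. Here $\|G(W)\|=(2\pi)^{n/2}\|W\|k(W)$ and $\int\|U\|k(U)\,dU\le\sqrt n$. If $\nabla p$ has Lipschitz constant $L$, then (14) gives

$$E\{\sup_X\|\hat\nabla p_N(X)-\nabla p(X)\|\}\le\sqrt n\left[Lh+\frac{(2\pi)^{-n/2}}{\sqrt{Nh^{2n+2}}}\right]. \tag{15}$$

### B. The Mean-Shift Kernel

The mean-shift estimate of [6] comes from $k(U)=c\max(1-\|U\|^2,0)$, where $c$ is a normalizing constant. This kernel is Lipschitz and has compact support, so it meets the kernel conditions of Sections II-B and II-C.

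Its gradient jumps across the unit sphere, however, whereas an integrable $G$ would make $\nabla k$ agree almost everywhere with a continuous function. Contrary to the remark following [6, eq. (34)], the uniform consistency theorem does not cover this kernel, either in its original form or in ours.

## IV. Summary

One identity for the mean and a few upper bounds yield the three assertions of Fukunaga and Hostetler. The pointwise results, for an integrable gradient, hold under weaker conditions than were originally imposed. The uniform result, for a uniformly continuous gradient and a kernel whose gradient has an integrable Fourier transform, comes with the explicit bound (14).

## Appendix

Throughout, $\mu(X)\equiv E\{\hat\nabla p_N(X)\}=h^{-1}\int p(X-hU)\,\nabla k(U)\,dU$.

### A. Asymptotic Unbiasedness

The function $F(U)\equiv k(U)\,p(X-hU)$ is integrable because $k$ is bounded. Its gradient is

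$$\nabla F(U)=p(X-hU)\,\nabla k(U)-h\,k(U)\,\nabla p(X-hU). \tag{16}$$

Suppose that both terms on the right are integrable. For each coordinate vector $e_i$, Fubini's theorem and translation invariance give

$$\int\partial_iF(U)\,dU=\int\!\int_0^1\partial_iF(U+te_i)\,dt\,dU=\int[F(U+e_i)-F(U)]\,dU=0.$$

Integrating (16) and using $\int k=1$, we obtain

$$\mu(X)-\nabla p(X)=\int k(U)\,[\nabla p(X-hU)-\nabla p(X)]\,dU. \tag{17}$$

Under the conditions of Section II-B, the first term of (16) is integrable because the expectation exists, and the second by (2) and (6). Thus (17) holds.

Choose an open ball $B$ with center $X$ and radius $\delta$ on which $p$ and $\nabla p$ are bounded. Let $b$ equal $\nabla p$ on $B$ and zero elsewhere. When $X-hU\notin B$, we have $1\le(h/\delta)^n\|U\|^n$. Hence (17) gives

$$\begin{aligned}\|\mu(X)-\nabla p(X)\|\le{}&\int|k(U)|\,\|b(X-hU)-b(X)\|\,dU\\&+\delta^{-n}\Big[\sup_{\|U\|\ge\delta/h}\|U\|^n|k(U)|\Big]\int\|\nabla p(Y)\|\,dY.\end{aligned} \tag{18}$$

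The first term tends to zero by dominated convergence, since $b$ is bounded and continuous at $X$. The second tends to zero by (3) and (6). This proves (5).

### B. Consistency

One summand $\xi\equiv h^{-n-1}\nabla k((X-X_1)/h)$ of the estimate satisfies

$$h^{n+2}E\{\|\xi\|^2\}=\int\|\nabla k(U)\|^2\,p(X-hU)\,dU\le C \tag{19}$$

with $C$ independent of $h$. If $p$ is bounded, take $C=(\sup p)\int\|\nabla k\|^2$. Otherwise, use the ball $B$ as in (18) and take

$$C=(\sup_Bp)\int\|\nabla k\|^2+\delta^{-n}\sup_U\|U\|^n\|\nabla k(U)\|^2.$$

In particular, $\mu(X)$ exists and (5) applies. By independence,

$$E\{\|\hat\nabla p_N(X)-\nabla p(X)\|^2\}\le\|\mu(X)-\nabla p(X)\|^2+\frac{C}{Nh^{n+2}} \tag{20}$$

and (7) follows from (5) and (8).

### C. Uniform Consistency

Since $\nabla k$ and $G$ are integrable, Fourier inversion gives

$$\nabla k(U)=(2\pi)^{-n}\int\exp(-jW^TU)\,G(W)\,dW \tag{21}$$

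almost everywhere, and the right side $g$ is bounded and continuous. Equality in fact holds everywhere, because $k(U+te_i)-k(U)=\int_0^tg_i(U+se_i)\,ds$ extends by continuity from almost every $U$ to every $U$.

Substitute (21) into (1), subtract the mean, and take norms. The point $X$ enters only through a factor of modulus one, so

$$\sup_X\|\hat\nabla p_N(X)-\mu(X)\|\le(2\pi)^{-n}h^{-n-1}\int\|G(W)\|\,|\Delta(W)|\,dW \tag{22}$$

where $\Delta(W)$ is the average of the $N$ variables $\exp(jW^TX_m/h)$ minus its expectation. These variables are independent and have modulus one, so $E\{|\Delta(W)|\}\le N^{-1/2}$. The expectation of (22) is therefore at most the second term of (14).

For the bias, we first check that $\nabla p$ is bounded. Choose $r>0$ with $\omega(r)\le1$. Apply (17) with bandwidth $r$ to any continuously differentiable probability density $k_0$ supported in the unit ball; both terms of (16) are then continuous with compact support. For every $X$, this gives

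$$\|\nabla p(X)\|\le1+r^{-n-1}\sup_U\|\nabla k_0(U)\|.$$

Both $\nabla k$ and $\nabla p$ are now known to be bounded, so (17) applies to $k$ itself and gives

$$\sup_X\|\mu(X)-\nabla p(X)\|\le\int|k(U)|\,\omega(h\|U\|)\,dU. \tag{23}$$

Adding (22) and (23) and taking expectations proves (14). Since $\omega$ is bounded and $\omega(r)\to0$ as $r\to0$, the first term of (14) tends to zero by dominated convergence. The second tends to zero by (12). Markov's inequality now gives (11).

## References

[1] M. Rosenblatt, "Remarks on some nonparametric estimates of a density function," *Ann. Math. Statist.*, vol. 27, pp. 832–837, 1956.

[2] E. Parzen, "On estimation of a probability density function and mode," *Ann. Math. Statist.*, vol. 33, pp. 1065–1076, 1962.

[3] T. Cacoullos, "Estimation of a multivariate density," *Ann. Inst. Statist. Math.*, vol. 18, pp. 179–189, 1966.

[4] P. K. Bhattacharya, "Estimation of a probability density function and its derivatives," *Sankhyā*, ser. A, vol. 29, pp. 373–382, 1967.

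[5] E. F. Schuster, "Estimation of a probability density function and its derivatives," *Ann. Math. Statist.*, vol. 40, pp. 1187–1195, 1969.

[6] K. Fukunaga and L. D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 32–40, 1975.

[7] S. Bochner, *Harmonic Analysis and the Theory of Probability.* Berkeley: Univ. California Press, 1955.

[8] B. W. Silverman, "Weak and strong uniform consistency of the kernel estimate of a density and its derivatives," *Ann. Statist.*, vol. 6, pp. 177–184, 1978.

[9] U. Einmahl and D. M. Mason, "Uniform in bandwidth consistency of kernel-type function estimators," *Ann. Statist.*, vol. 33, pp. 1380–1403, 2005.

[10] E. Arias-Castro, D. Mason, and B. Pelletier, "On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm," *J. Mach. Learn. Res.*, vol. 17, pp. 1–28, 2016.

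[11] C. Strähl, J. F. Ziegel, and L. Dümbgen, "Local estimation of a multivariate density and its derivatives," arXiv:1812.09322.

[12] D. Wied and R. Weißbach, "Consistency of the kernel density estimator: A survey," *Statist. Papers*, vol. 53, pp. 1–21, 2012.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation.* New York: Springer, 2009.

[14] N. L. Hjort and N. G. Ushakov, "Upper bounds for the I-MSE and max-MSE of kernel density estimators," arXiv:2602.20815.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York: McGraw-Hill, 1987.
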